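\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{construction}{Construction}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\KK}{\mathsf{K}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cube}{\{\pm1\}^n}

\title{The Key Capacity of Reusable Fuzzy Extractors under\\
Many Arbitrarily Correlated Enrollments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fuzzy extractor (FE) derives a reproducible key from a noisy reading of a
source. In the strong notion of reusability, the enrolled readings may have any
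joint distribution, and each key must stay secret when all helper data and all
other keys are disclosed. Panja, Jiang and Safavi-Naini proposed information
theoretic FEs of this kind for a bounded number of enrollments.

We determine how much key such FEs can produce in total, as the number of
enrollments grows and the errors vanish. For $n$-bit sources of min-entropy
$nh(p)$ and $\tau n$ bit flips, where $h$ is the binary entropy function and
$0<\tau<p\le1/2$ are constants, the optimal total key rate is
\[
\max_{r\ge0}\ \big[\,I(X;\sqrt r\,X+G)-2\tau(1-\tau)\,r\,\big]
\]
nats per source bit. Here $X$ is a sign that equals $-1$ with probability $p$
and $G$ is a standard Gaussian. A polynomial-time construction approaches this
rate for keys of superlogarithmic length. The matching upper bound holds for
every FE, even with a common random string.

The rate is strictly below the rate $h(p)-h(\tau)$ that is available when the
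readings are known shifts of each other, and the ratio tends to zero as
$\tau\to p$. The upper bound uses readings that are far apart, as the
definition of reusability permits.
\end{abstract}

\section{Introduction}\label{sec:intro}

Alice and Bob can turn correlated random variables into a shared secret key by
talking in public \cite{Maurer,AC}. A {\em fuzzy extractor} (FE) \cite{DORS}
does so with one message when the variables are two nearby readings $w,w'$ of
a source, whose distribution is only known to belong to some family. Alice
computes $(R,P)\gets Gen(w)$ and publishes the {\em helper data} $P$.
{\em Correctness} means that Bob recovers the key $R$ as $Rep(w',P)$.
{\em Security} means that $R$ is close to uniform for an adversary, Eve, who
knows $P$. We only consider information theoretic (IT) security.

In this paper a reading has $n$ bits, and $w'$ differs from $w$ in at most
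$\tau n$ positions. Entropies are in nats. We write the min-entropy of the
source as $nh(p)$, where $h$ is the binary entropy function and
$0<\tau<p\le 1/2$.

\noindent{\bf Reusability.}
A source is often enrolled $\eta$ times, by independent runs of $Gen$ on
readings $w^1,\dots,w^\eta$. Panja, Jiang and Safavi-Naini \cite{PJS} sort the
security notions for this setting along two axes. The readings are either
shifts of one string by offsets that Eve knows {\bf (R1.1)} \cite{Boyen}, or
they are arbitrarily correlated {\bf (R1.2)} \cite{CFPRS}. From the other
enrollments, Eve sees either the helper data only {\bf (R2.1)}, or the keys as
well {\bf (R2.2)}. The combination (R1.2, R2.2) was achieved with computational
security in \cite{CFPRS}, and \cite{PJS} gives IT constructions for it.

With IT security the $\eta$ keys are almost independent, so $\eta$ is bounded.
For keys of $\xi$ bits, the natural measure of a scheme is its
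{\em total rate} $\eta\xi\ln 2/n$.

\noindent{\bf Known constructions.}
For shifts, every total rate below $h(p)-h(\tau)$ can be reached when
$\xi\to\infty$, by the method of \cite{Boyen}. Fix a linear code of redundancy
slightly above $nh(\tau)$ that is list decodable from $\tau n$ errors with
lists of constant size \cite{ZP}. Publish the syndrome and a fresh
$\lceil\sqrt\xi\rceil$-bit universal hash of the reading, and extract the key
with another universal hash. One syndrome determines all the others, so its
length is lost only once.

This argument fails for arbitrary correlation. The {\em sample-then-lock}
scheme of \cite{PJS} instead uses $\ell$ subsamples of $m\ge\xi$ bits in each
enrollment. For correctness error $\epsilon$, the conditions of
\cite[Theorem~1]{PJS} imply $\eta\ell m<n$ and $\ell(1-\tau)^m\ge1-\epsilon$.
Its total rate is therefore $O((1-\tau)^\xi)$, even for the uniform source. We
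ask how far this can be improved, and whether arbitrary correlation has to
cost anything.

\subsection{Our work}
Let $X\in\{\pm1\}$ equal $-1$ with probability $p$, let $G$ be an independent
standard Gaussian, and put
\begin{equation}\label{eq:C}
J_p(r)=I(X;\sqrt r\,X+G),\qquad
C(p,\tau)=\max_{r\ge0}\,\big[J_p(r)-2\tau(1-\tau)r\big].
\end{equation}
We prove that $C(p,\tau)$ is the optimal total rate of (R1.2, R2.2)-reusable
FEs for min-entropy sources, when $\eta\to\infty$ and the errors tend to zero.

{\bf A construction} (Theorem~\ref{thm:ach}). Every total rate below
$C(p,\tau)$ is achieved in polynomial time with errors $e^{-\Omega(\xi)}$, for
any division of the total into keys of length $\xi=\omega(\log n)$. $Gen$
samples bits of the reading, adds heavy noise to them, and hashes the result.
The analysis rests on a concavity argument, which shows that weak observations
of correlated sources are least informative when the sources coincide.

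{\bf A matching upper bound} (Theorem~\ref{thm:conv}). This is our main result.
When $\eta\to\infty$, no FE with vanishing errors exceeds $C(p,\tau)$. Nothing
is assumed about its structure, running time or helper length, and it may use
a common random string (CRS). The bound $C(1/2,\tau)$ also holds for every
nonempty class of the structured sources of \cite{PJS}
(Corollary~\ref{cor:struct}).

{\bf The cost of arbitrary correlation} (Corollary~\ref{cor:gap}). We always
have $0<C(p,\tau)<h(p)-h(\tau)$, so R1.2 is strictly more expensive than R1.1.
For the uniform source and $\tau=1/4$, shifts allow more than $0.188n$ key
bits in total, while arbitrary correlation allows fewer than $0.028n$. As
$\tau\to1/2$, the two rates are asymptotic to $(1-2\tau)^2/2$ and
$(1-2\tau)^4/4$.

{\bf Communication and computation cost.} The construction reads $O(\xi)$ bits
of the source, has $O(\xi\log n)$ bits of helper data, and needs no CRS. The
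constants, and the exponent of the running time, depend on the distance of the
rate from $C(p,\tau)$.

{\bf Scope.} We use the formal definition of reusability in \cite{CFPRS,PJS},
which does not require readings from different enrollments to be close. The
upper bound relies on this. It applies whether or not the FE is also robust
against tampering. We do not claim robustness for our construction, and we
analyze it only for min-entropy sources.

\subsection{Related work}
Table~\ref{tab} compares the rates. Weaknesses of particular schemes under
reuse are shown in \cite{Boyen,STP}. Multiple enrollments have also been
studied in information theory \cite{WRDI,KW,Gunlu}. There the readings have a
fixed memoryless joint distribution, known to the designer. We know of no
earlier bound that separates the total rates of R1.1 and R1.2.

\begin{table}[!ht]
\centering
\begin{tabular}{llll}
\hline
Result & Source & Correlation & Total rate\\
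\hline
Syndrome method \cite{Boyen,ZP} & min-entropy & shifts (R1.1)
  & any rate below $h(p)-h(\tau)$\\
\cite[Theorem 1]{PJS} & structured & arbitrary (R1.2) & $O((1-\tau)^\xi)$\\
Theorem~\ref{thm:ach} & min-entropy & arbitrary (R1.2)
  & any rate below $C(p,\tau)$, if $\xi=\omega(\log n)$\\
Theorem~\ref{thm:conv} (every FE) & min-entropy & arbitrary (R1.2)
  & at most $C(p,\tau)$, if $\eta\to\infty$\\
\hline
\end{tabular}
\smallskip
\caption{Total rates of IT-secure reusable FEs when the other keys are
disclosed (R2.2).}
\label{tab}
\end{table}

Our proofs use several known tools. The construction combines sampling before
extraction \cite{Vadhan,DS}, local randomization \cite{AC,HR}, concatenated
codes \cite{Forney}, and a distributed form of leftover hashing
\cite{Wullschleger}. The concavity that we need is due to Payar\'o and Palomar
\cite{PP}. The upper bound uses a channel comparison of Roozbehani and
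Polyanskiy \cite{RP}, Montanari's method of removing correlations by revealing
a few coordinates \cite{Montanari}, the pointwise relation between information
and estimation \cite{VW}, and exponential weights \cite{FS}. The form of
\eqref{eq:C} was suggested by the replica formula for random linear channels
\cite{GV}, which the proofs do not use.

\section{Background and Definitions}\label{sec:pre}

\noindent{\em Notations.}
Bits are written as signs, and strings in $\cube$ are multiplied
coordinatewise. Statistical distance is $\Delta$, and the Euclidean norm is
$\|\cdot\|$. For a discrete variable $A$, we write $\PP(A|Y)$ for the
conditional probability of the value that $A$ takes. The information density
$\imath(A;Y)=\ln(\PP(A|Y)/\PP(A))$ has mean $I(A;Y)$. We put
\[
\theta=1-2\tau,\qquad D=4\tau(1-\tau)=1-\theta^2,\qquad
\psi(x)=\ln2-h\big(\tfrac{1-x}2\big)=\tfrac{x^2}2+O(x^4).
\]

\noindent{\bf Sources.}
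The family $\mathcal W_p$ consists of all distributions on $\cube$ with
min-entropy at least $nh(p)$. The family $\mathcal B_p$ consists of the
distributions obtained from a fixed string by flipping its bits independently
with a common probability $p'\in[p,1/2]$. Both contain the uniform
distribution.

\noindent{\bf Channels.}
Below, $G$ denotes a vector of independent standard Gaussians.

\begin{lemma}[Gaussian channels]\label{lem:gauss}
\leavevmode
\begin{enumerate}
\item[(i)] \cite{PP} For a bounded random vector $(X_a)_a$, the information
$I\big(X;(\sqrt{s_a}X_a+G_a)_a\big)$ is a concave function of the nonnegative
vector $(s_a)_a$.
\item[(ii)] \cite{CS} If $W\in\cube$ and $H(W)\ge nh(p)$, then
$I(W;\sqrt rW+G)\ge nJ_p(r)$.
\item[(iii)] \cite{GSV} With $v=4p(1-p)$, we have
$J_p(r)\le\frac12\ln(1+vr)$, and $J_p(r)=vr/2-v^2r^2/4+o(r^2)$ as $r\to0$.
\end{enumerate}
\end{lemma}

The next lemma is a form of the comparison in \cite{RP}. A proof is in
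Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:noisy}
Let $X\in\cube$ be jointly distributed with $(R,P)$, and let
$0\le\theta'\le1$. Let $X'$ be $X$ with its bits flipped independently with
probability $(1-\theta')/2$. Let $Y_a=(X_ae_a,y_a)$, where the pairs
$(e_a,y_a)$ of a sign and a label are i.i.d.\ and independent of $(X,R,P)$. If
$\E\big[\E[e_a|y_a]^2\big]\ge\theta'^2$, then $H(R|P,Y)\le H(R|P,X')$.
\end{lemma}

\subsection{Fuzzy extractors}

\begin{definition}[Correctness]
A pair of randomized algorithms $(Gen,Rep)$ is {\em $\epsilon$-correct for
$\tau n$ errors} if, for all $w,w'\in\cube$ at Hamming distance at most
$\tau n$ and $(R,P)\gets Gen(w)$, we have $\Pr[Rep(w',P)\ne R]\le\epsilon$.
\end{definition}

\begin{definition}[Reusable fuzzy extractor \cite{CFPRS,PJS}]\label{def:reuse}
Such a pair, with keys of $\xi\ge1$ bits, is an {\em $(\eta,\sigma)$-reusable
$(\mathcal W,\xi,\tau n,\epsilon)$-FE} if the following holds. Let
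$W^1,\dots,W^\eta$ have any joint distribution whose marginals lie in
$\mathcal W$, and let $(R^i,P^i)\gets Gen(W^i)$ with independent coins. Then
for every $j$, and an independent uniform $\xi$-bit string $U_\xi$,
\[
\Delta\big(R^j,(R^i)_{i\ne j},(P^i)_{i}\ ;\
U_\xi,(R^i)_{i\ne j},(P^i)_{i}\big)\le\sigma .
\]
\end{definition}

In the {\em CRS model}, $Gen$, $Rep$ and Eve also receive one random string
that is independent of the readings. All probabilities are then taken over this
string as well.

\section{Construction 1: reusable fuzzy extractor for min-entropy sources}
\label{sec:con}

A {\em probe} of a string $w$ is a pair $(a,w_ae)$, where $a$ is uniform in
$[n]$ and $e$ is an independent sign with a small mean $\delta>0$.

\noindent{\bf Parameters.}
Fix a rate $0<\rho<C(p,\tau)$. Choose $r>0$ and $p'<p$ with
$J_{p'}(r)-rD/2>\rho$, and put
\[
H_{\rm B}=h\big(\tfrac{1-\delta\theta}2\big),\qquad
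H_{\rm E}=h\big(\tfrac{1-\delta}2\big)+\frac{\delta^2}rJ_{p'}(r),\qquad
6\zeta=H_{\rm E}-H_{\rm B}-\frac{\delta^2\rho}r .
\]
The first two quantities will bound the uncertainty of Bob and of Eve about a
probe. Since $\psi(\delta)-\psi(\delta\theta)=\delta^2D/2+O(\delta^4)$, we can
fix $\delta$ so that $0<\zeta<1/2$. Fix
$q\in(\frac{1-\delta\theta}2,\frac12)$ with $h(q)\le H_{\rm B}+\zeta$. For a
large constant $c_0$, let
\[
b=\lceil c_0\ln n\rceil,\quad
B=\Big\lfloor\frac{r\xi\ln2}{\rho\delta^2b}\Big\rfloor,\quad M=bB,\quad
d=\Big\lceil\frac{b(H_{\rm B}+2\zeta)}{\ln2}\Big\rceil,\quad
f=\lceil\zeta B\rceil .
\]

\begin{construction}\label{con}
Identify $b$-bit blocks with elements of $GF(2^b)$. Let $\mathrm{Syn}$ be the
syndrome map of a Reed--Solomon code over this field with length $B$ and
redundancy $f$. The algorithms are given in Figure~\ref{fig}.
\end{construction}

\begin{figure}[!ht]
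\centering\small
\begin{tabular}{p{0.46\textwidth}|p{0.46\textwidth}}
\underline{$Gen(w)$} & \underline{$Rep(w',P)$}\\[2pt]
1. Take $M$ independent probes of $w$. Let $A$ be the list of positions, and
cut the noisy bits into blocks $u_1,\dots,u_B$.
& 1. Read $w'$ at the positions $A$, and cut the result into blocks
$u'_1,\dots,u'_B$.\\
2. Choose universal hash functions $F_1,\dots,F_B$ with $d$-bit outputs and
$F_0$ with $\xi$-bit output, and uniform nonzero field elements
$\omega_1,\dots,\omega_B$.
& 2. For each $i$, search for a block $\hat u_i$ within distance $qb$ of $u'_i$
such that $F_i(\hat u_i)=F_i(u_i)$. If there is none, take any block.\\
3. Let $P$ contain $A$, the choices of step 2, the values $F_i(u_i)$, and
$\mathrm{Syn}(\omega_1u_1,\dots,\omega_Bu_B)$.
& 3. Use the syndrome to correct up to $f/2$ wrong blocks among
$\hat u_1,\dots,\hat u_B$.\\
4. Output $R=F_0(u_1,\dots,u_B)$ and $P$.
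& 4. Output $F_0(\hat u_1,\dots,\hat u_B)$.
\end{tabular}
\caption{Construction~\ref{con}. All random choices are independent. A
universal hash function with $d$-bit output maps two distinct inputs to the
same value with probability at most $2^{-d}$.}
\label{fig}
\end{figure}

\begin{theorem}[Reusable fuzzy extractor]\label{thm:ach}
Fix $0<\tau<p\le1/2$ and $0<\rho<C(p,\tau)$. Let $\eta\ge1$ and $\xi$ be
functions of $n$ with $\xi/\log n\to\infty$ and $\eta\xi\ln2\le\rho n$. For
large $n$, Construction~\ref{con} is an $(\eta,\sigma)$-reusable
$(\mathcal W_p,\xi,\tau n,\epsilon)$-FE with
$\epsilon,\sigma\le e^{-\Omega(\xi)}$. It runs in time polynomial in $n$.
\end{theorem}

\begin{proof}[Proof outline]
The details are in Appendix~\ref{app:ach}.

{\em Correctness.} Random positions turn worst-case errors into independent
errors. Each block is then decoded with high probability, and the syndrome
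repairs the remaining blocks.

{\em Reusability.} Any set of probes, from any of the enrollments, has entropy
at least $H_{\rm E}$ per probe, whatever the correlation is. The keys and the
hash values together use less than $H_{\rm E}$ per probe. A collision argument
over all sets of blocks then shows that each key is hidden.
\end{proof}

\section{A matching upper bound}\label{sec:conv}

\begin{theorem}[Upper bound on the total rate]\label{thm:conv}
Fix $0<\tau<p\le1/2$, and let $\mathcal W$ be $\mathcal W_p$ or
$\mathcal B_p$. Consider a sequence of $(\eta,\sigma)$-reusable
$(\mathcal W,\xi,\tau n,\epsilon)$-FEs, with or without a CRS, such that
$\eta\to\infty$ and $\epsilon,\sigma\to0$ as $n\to\infty$. Then
\[
\limsup_{n\to\infty}\ \frac{\eta\xi\ln2}{n}\le C(p,\tau).
\]
\end{theorem}

\begin{proof}[Proof outline]
The details are in Appendix~\ref{app:conv}. We enroll slightly noisy copies of
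one hidden string $W$, each under its own random isometry of the cube, which
Eve knows. Imagine that Eve may buy an observation $\sqrt rW+G$ at the price of
$nrD/2$ nats. Call her best net gain of information the {\em potential}. It is
$nC(p,\tau)$ at the start, and it is never negative.

After the best purchase, Eve estimates $W$ with mean square error at most $D$
per bit. Because of the random isometry, this estimate is as useful for the
next enrollment as Bob's reading, so it determines the next key. Without the
purchase, Eve knows nothing about that key. Disclosing the key therefore lowers
the potential by its length, and the total key length is at most
$nC(p,\tau)$.

Two points need care. First, Eve must not be able to predict the next helper
data much better than her estimate of $W$ does (Lemma~\ref{lem:helper}).
Second, the best $r$ can jump from one enrollment to the next, so we replace
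the maximum over $r$ by exponential weights (Lemma~\ref{lem:key}).
\end{proof}

The following two consequences are proved in Appendix~\ref{app:basic}.

\begin{corollary}\label{cor:gap}
Let $0<\tau<p\le1/2$ and $x=\tau(1-\tau)/(p(1-p))$. Then
\[
0<C(p,\tau)<h(p)-h(\tau),\qquad C(p,\tau)\le\tfrac12(x-1-\ln x).
\]
For fixed $p$ and $\tau\to p$, we have $C(p,\tau)\sim(1-x)^2/4$ and
$C(p,\tau)/(h(p)-h(\tau))\to0$.
\end{corollary}

An {\em $(\alpha,m,N)$-source} \cite{PJS} is defined through random sets
$A,A'\subseteq[n]$ of sizes $m$ and $N$. Given $A$, $A'$ and the bits in $A'$,
the probability of guessing the bits in $A$ must be at most $2^{-\alpha}$.

\begin{corollary}\label{cor:struct}
Theorem~\ref{thm:conv} also holds when $\mathcal W$ is the class of all
$(\alpha,m,N)$-sources, provided that
$\E(1-p)^{|A\setminus A'|}\le2^{-\alpha}$. For $p=1/2$ this condition is met by
every nonempty class.
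\end{corollary}

\section{Concluding remarks}
For binary min-entropy sources with a constant error rate, a growing number of
arbitrarily correlated enrollments yields a total key rate of exactly
$C(p,\tau)$. We have not determined the optimal rate for a fixed $\eta\ge2$,
for readings that are promised to be close to each other, or for
$(\alpha,m,N)$-sources, where we only have the upper bound. It is also open
whether a robust FE can reach $C(p,\tau)$.

\appendices

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}

We begin with the entropy of the probes.

\begin{lemma}\label{lem:probe}
Let $\W=(W^1,\dots,W^\eta)$ satisfy $H(W^j)\ge nh(p')$ for all $j$. Take $M_j$
independent probes of $W^j$, where $\delta^2\sum_jM_j\le rn$. Let $A$ be their
positions and $U$ their noisy bits. Then $H(U|A)\ge H_{\rm E}\sum_jM_j$.
\end{lemma}

\begin{proof}
Let $Y$ be any other observation of $\W$, and let $\m=\E[W^j|Y]$. For a fresh
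probe of $W^j$ and a fresh $G$,
\[
I(\W;\text{probe}\mid Y)\ \ge\ \frac{\delta^2}{2n}\,\E\|W^j-\m\|^2\ \ge\
I\Big(\W;\frac{\delta}{\sqrt n}W^j+G\ \Big|\ Y\Big).
\]
The first step is Pinsker's inequality. For the second, the information is at
most the mean divergence of $\mathcal N(\delta W^j/\sqrt n,\mathrm{Id})$ from
$\mathcal N(\delta\m/\sqrt n,\mathrm{Id})$, which is the middle term.

We may therefore replace the probes one at a time by Gaussian observations,
without increasing the information. Put $s_j=M_j\delta^2/n$, so that
$\sum_js_j\le r$. Signal-to-noise ratios of independent Gaussian observations
add. Hence
\[
I(\W;U|A)\ \ge\ I\big(\W;(\sqrt{s_j}W^j+G^j)_j\big)\ \ge\
\sum_j\frac{s_j}r\,I(W^j;\sqrt rW^j+G)\ \ge\
\sum_jM_j\frac{\delta^2}rJ_{p'}(r).
\]
The second step is Lemma~\ref{lem:gauss}(i), since $(s_j)_j$ is a convex
combination of $0$ and the unit vectors scaled by $r$. The third step is
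Lemma~\ref{lem:gauss}(ii). Finally, add
$H(U|A,\W)=h(\frac{1-\delta}2)\sum_jM_j$.
\end{proof}

The parameters satisfy $M=\Theta(\xi)$, $B\to\infty$ and
$\eta M\delta^2\le rn$. The total number of blocks is $T=\eta B=O(n/\log n)$,
so $T\le n$ for large $n$. We take $c_0\ge3$, so that $2^b\ge n^2$. Define
$\nu$ by $\nu M=(dB+bf+\xi)\ln2$. This is the total length of the hash values,
the syndrome and the key of one enrollment. For large $n$,
\[
\nu=H_{\rm B}+3\zeta+\delta^2\rho/r+o(1)\le H_{\rm E}-2\zeta .
\]

{\em Correctness.} The bits of $u'$ differ from those of $u$ independently,
each with probability at most $(1-\delta\theta)/2<q$. So $u_i$ is within
distance $qb$ of $u'_i$, except with probability $e^{-\Omega(b)}$. Some other
block in this ball has the same hash value with probability at most
$e^{bh(q)}2^{-d}\le e^{-\zeta b}$. The blocks fail independently, so more than
$f/2$ of them fail with probability at most
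$2^Be^{-\Omega(bf)}=e^{-\Omega(\xi)}$. The search in each block has
$2^b=n^{O(1)}$ candidates, and Reed--Solomon decoding takes polynomial time.

{\em Reusability.} Fix the distribution of $\W$ and the index $j$. Let $\cS_j$
be the set of blocks of enrollment $j$. For a set $\cS$ of blocks, let $A_\cS$
and $U_\cS$ be its positions and noisy bits. We first show that, except with
probability $e^{-\Omega(\xi)}$,
\begin{equation}\label{eq:good}
\PP(U_\cS|A_\cS)\le e^{-(\nu+\zeta)b|\cS|}\qquad
\text{for all }\cS\supseteq\cS_j .
\end{equation}
Let $\phi_\cS=\E[-\ln\PP(U_\cS|A_\cS)\mid\W]$, and let $\mathcal E$ be the
event $\phi_\cS<H_{\rm E}b|\cS|$. Suppose that
$\Pr[\mathcal E]\ge e^{-n(h(p)-h(p'))}$. Conditioned on $\mathcal E$, each
$W^i$ has min-entropy at least $nh(p')$, and the probes are still fresh. Since
cross-entropy is at least entropy, Lemma~\ref{lem:probe} gives
\[
\E[\phi_\cS|\mathcal E]\ge H(U_\cS|A_\cS,\mathcal E)\ge H_{\rm E}b|\cS|,
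\]
which is a contradiction. So $\phi_\cS\ge H_{\rm E}b|\cS|$ for all $\cS$,
except with probability $2^Te^{-\Omega(n)}=e^{-\Omega(n)}$.

Given $\W$, the probes are independent. Changing one probe changes
$\ln\PP(U_\cS|A_\cS)$ by at most $\ln\frac{1+\delta}{1-\delta}$, because this
probability is an average of products with one factor $(1\pm\delta)/2$ per
probe. By McDiarmid's inequality, $-\ln\PP(U_\cS|A_\cS)$ is below
$\phi_\cS-\zeta b|\cS|$ with probability at most $e^{-c_1b|\cS|}$. Here
$c_1\in(0,\zeta]$ depends only on $\zeta$ and $\delta$. Taking $c_0\ge1/c_1$,
we get
\begin{equation}\label{eq:sum}
\sum_{\cS\supseteq\cS_j}e^{-c_1b|\cS|}\le e^{-c_1M}(1+1/n)^n\le3e^{-c_1M},
\end{equation}
and \eqref{eq:good} follows.

Next we bound collisions. Take two values of the noisy bits of one enrollment
that differ in $t\ge1$ blocks. Their syndromes differ if $t\le f$. Otherwise
they agree with probability at most $(2^b-1)^{-f}$ over the $\omega_i$, because
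any $f$ columns of the parity-check matrix are independent. So the hash values,
the syndrome and the key all agree with probability at most
\[
2^{-dt}(2^b-1)^{-f}2^{-\xi}\le(1-2^{-b})^{-f}e^{-\nu bt}.
\]
Let $z(u)$ list these outputs for all $\eta$ enrollments, leaving out $R^j$.
If $u$ and $\tilde u$ agree on exactly the blocks in $\cS\supseteq\cS_j$, then
\begin{equation}\label{eq:coll}
\Pr[z(u)=z(\tilde u)]\le(1-2^{-b})^{-f\eta}e^{-\nu b(T-|\cS|)}
\le2e^{-\nu b(T-|\cS|)} .
\end{equation}

Fix all positions. Let $\mu$ be the distribution of $U$ restricted to the event
\eqref{eq:good}, without normalization. Let $\mu(z,R)$ and $\mu(z)$ be its
images under $(z,R^j)$ and under $z$. The hash function that gives $R^j$ is
independent of those in $z$. Averaging over the choices in step 2 of $Gen$,
\[
\E\sum_{z,R}\big(\mu(z,R)-2^{-\xi}\mu(z)\big)^2
=\sum_{u,\tilde u}\mu(u)\mu(\tilde u)\Pr[z(u)=z(\tilde u)]
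\big(\Pr[R^j(u)=R^j(\tilde u)]-2^{-\xi}\big).
\]
Only pairs that agree on $\cS_j$ give positive terms. By \eqref{eq:good}, the
pairs that agree on $\cS\supseteq\cS_j$ have mass at most
$e^{-(\nu+\zeta)b|\cS|}$. By \eqref{eq:coll} and \eqref{eq:sum}, the sum is at
most $6e^{-\nu bT}e^{-c_1M}$. There are $e^{\nu bT}$ pairs $(z,R)$, so the
Cauchy--Schwarz inequality gives
\[
\E\sum_{z,R}\big|\mu(z,R)-2^{-\xi}\mu(z)\big|\le\sqrt6\,e^{-c_1M/2}.
\]
Adding the probability that \eqref{eq:good} fails, we obtain
$\sigma\le e^{-\Omega(\xi)}$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

Suppose that $\eta\xi\ln2\ge\rho n$ along a subsequence, where $\rho>0$. We
show that $\rho\le C(p,\tau)$. Fix $0<\gamma<D/30$ and then a large integer
$k$. Both stay fixed while $n\to\infty$. Constants and $o(\cdot)$ terms may
depend on them, unless we say otherwise.

\subsection{Reduction to $k$ enrollments}
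Define a new generation algorithm that runs $Gen$ independently
$\lfloor\eta/k\rfloor$ times on the same input. Its key $R$ is the list of all
the keys. Its length in nats is
\[
\Lambda=\lfloor\eta/k\rfloor\,\xi\ln2\ge(\rho-o(1))n/k .
\]
Its helper $P$ is the list of all the helper data, together with some
{\em pins}. A pin is an independent uniform position and the input bit at that
position. The number of pins is uniform in $\{0,\dots,\lfloor\sqrt n\rfloor\}$.
From now on we use only this algorithm, and we write $O=(R,P)$ for its output.

Let the input $X$ be uniform, and let $X'$ be $X$ with its bits flipped
independently with probability $\tau-\gamma$. Fano's inequality, applied to
each original key, gives
\begin{equation}\label{eq:cor}
H(R|P,X)\le H(R|P,X')=o(\Lambda).
\end{equation}
Now let $X_1,\dots,X_k$ be inputs whose marginals, given any value of some
variable $\Gamma$, lie in $\mathcal W$. By Definition~\ref{def:reuse}, each
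original key has entropy at least $(1-\sigma)\xi\ln2-h(\sigma)$ given $\Gamma$,
all original helper data and all other keys. The pins reveal at most $k\sqrt n$
further bits. So the chain rule gives
\begin{equation}\label{eq:sec}
H(R_j\mid P_j,O_1,\dots,O_{j-1},\Gamma)\ge\Lambda-o(\Lambda).
\end{equation}
Together these imply $(1-o(1))\Lambda\le I(X;R|P)\le n\ln2$. Hence
$\Lambda=\Theta(n)$.

We use \eqref{eq:sec} for only two input distributions, and neither depends on
the scheme. In the CRS model, \eqref{eq:cor} and \eqref{eq:sec} hold on average
over the CRS, with nonnegative error terms. We fix a value of the CRS for which
all the instances that we use hold.

For random variables $F$ and $F'$, write $F\preceq F'$ if
$\E[\max(F-F',0)^2]=o(n^2)$. By Markov's inequality this holds whenever
$\E e^{F-F'}\le n^{O(1)}$. In particular, for any $n^{O(1)}$ conditional
distributions $q_t$,
\begin{equation}\label{eq:guess}
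\max_t\ \ln q_t(A|Y)\preceq\ln\PP(A|Y).
\end{equation}

The first lemma says that one enrollment reveals little. Put $L=2n/k$.

\begin{lemma}\label{lem:leak}
Let $X$ be uniform, and let $Y$ be independent of $O$ given $X$. Then
$0\preceq\imath(O;Y)\preceq L$ and $\imath(P;Y)\preceq L$.
\end{lemma}

\begin{proof}
By \eqref{eq:guess}, $0\preceq\imath(O;Y)$. Comparing $\PP(O|Y)$ and
$\PP(P|Y)\PP(R|P)$ with $\PP(O|X,Y)=\PP(O|X)$ in the same way gives
$\imath(O;Y)\preceq\imath(O;X)$ and $\imath(P;Y)\preceq\imath(O;X)$. Since
$\imath(O;X)\le n\ln2$, it remains to show that $\chi=\Pr[\imath(O;X)>L]$ tends
to zero.

Let $\Gamma$ consist of $k$ independent uniform bijections $\Gamma_j$ of
$\cube$. Let $W$ be uniform and $X_j=\Gamma_j(W)$. Eve lists all $w$ such that
$\imath(O_j;\Gamma_j(w))>L$ for every $j<k$. The pairs $(X_j,O_j)$ are
independent, so $W$ is listed with probability $\chi^{k-1}$.

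For each $o$, at most $2^ne^{-L}$ strings $x$ have $\imath(o;x)>L$. Given $W$
and the pairs $(X_j,O_j)$, the images $\Gamma_j(w)$ of any $w\ne W$ are
independent, and each is uniform on $2^n-1$ strings. The expected number of
wrong entries is thus at most $2^n(2e^{-L})^{k-1}\le2^k(2/e)^n=o(1)$.

So with probability at least $\chi^{k-1}-o(1)$ the list is $\{W\}$, and Eve
knows $X_k$. Conditioning on the indicator of this event gives
\[
H(R_k\mid P_k,O_1,\dots,O_{k-1},\Gamma)
\le\ln2+H(R|P,X)+(1-\chi^{k-1}+o(1))\Lambda .
\]
Now \eqref{eq:cor} and \eqref{eq:sec} force $\chi\to0$.
\end{proof}

\subsection{The correlated readings}
Let $W$ have independent bits, each equal to $-1$ with probability $p$. For
$j=1,\dots,k$, let $S_j=WE_j$, where the bits of $E_j$ are independent and
equal $-1$ with probability $\gamma$. An {\em isometry} $g=(s,\pi)$ consists of
a sign vector and a permutation, and acts by $(gu)_a=s_au_{\pi(a)}$. Choose
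$g_1,\dots,g_k$ independently and uniformly, and enroll $X_j=g_jS_j$. Eve's
view after $j$ enrollments is $Z_j=(g_i,O_i)_{i\le j}$.

Each $X_j$ is uniform. Given $\Gamma=(g_1,\dots,g_k)$, its distribution lies in
$\mathcal B_p$. So \eqref{eq:sec} applies if $\mathcal W=\mathcal B_p$ or
$p=1/2$. In the remaining case, replace $S_j$ by a uniform string whenever
$\PP(S_j)>e^{-nh(p)}/2$. For large $n$ the result lies in $\mathcal W_p$. A
replacement occurs with probability $o(1)$, since each bit of $S_j$ has entropy
above $h(p)$. So \eqref{eq:sec} holds for the original inputs in this case too.

Let $V_r=rW+\mathbf B_r$, where $\mathbf B$ is an independent standard Brownian
motion in $\mathbb R^n$. Let $\cV_r$ be the path of $V$ up to time $r$. As an
observation of $W$, it is equivalent to $\sqrt rW+G$.

When $j$ is fixed, we write $Z$ for $Z_{j-1}$ and drop the index from
$S,E,g,X,O,R,P$. By \eqref{eq:sec},
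\begin{equation}\label{eq:sec2}
H(R|P)\ge\Lambda-o(n),\qquad I(O;Z,g)\le I(P;Z,g)+o(n).
\end{equation}

We now summarize what Eve knows about single bits. Let $\m=\E[S|Z]$ and
$Q=\lceil k^{4/15}\rceil$. Cut $[-1,1]$ into $Q$ equal intervals, and group the
positions $a$ by the interval that contains $\m_a$. Merge every group of fewer
than $Q^{-7/2}n$ positions into the largest group. We call the resulting groups
{\em classes}, and let $y^0_a\in[Q]$ name the class of $a$. For any labelling
$y$ of the positions, put $g[y]=(s_a,y_{\pi(a)})_a$. Let $Y^0=g[y^0]$, which is
a function of $(Z,g)$.

\subsection{Predicting the helper data}
The next lemma shows that the summary $Y^0$ predicts the helper almost as well
as Eve's whole view.

\begin{lemma}\label{lem:helper}
Let $\varepsilon_j=I(P;Z,g)-I(P;Y^0)$ at step $j$. For an absolute constant
$c_2$,
\[
\sum_{j=1}^k\varepsilon_j\le c_2\gamma^{-1}k^{-1/30}\,n+o(n).
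\]
\end{lemma}

\begin{proof}
Let $Z'=(Z,g,P)$, and let $S'$ be a conditionally independent copy of $S$ given
$Z'$. For strings $u,u'$, let $\kappa(u,u')$ be the empirical information
$I(u_a;u'_a|y^0_a)$, where $a$ is uniform in $[n]$. Put $\kappa=\kappa(S,S')$.

{\em Step 1: $\varepsilon_j\le\sqrt{Ln}\,\E\sqrt\kappa+o(n)$.}
Let $\KK(v|x)$ be the probability of helper $v$ on input $x$. Let $c(u)$ be the
vector that counts the $+1$'s of $u$ in each class. Given $(Z,Y^0)$, the string
$gu$ is uniform on a set that depends only on $Y^0$ and $c(u)$. Let
$q_{c}(v|Y^0)$ be the mean of $\KK(v|\cdot)$ on the set for $c$, or $\PP(v)$ if
that set is empty. Let $\bar q(v|Y^0)$ be the average of $\PP(v)$ and the
$(n+1)^Q$ distributions $q_c$.

Given $(Z,Y^0)$, the pair $(gu,gu')$ is uniform on a joint type class. By the
standard bounds on the sizes of type classes, this class fills a fraction at
least $(n+1)^{-4Q}e^{-n\kappa(u,u')}$ of the product of the sets for $c(u)$ and
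$c(u')$. Therefore
\begin{equation}\label{eq:type}
\E\big[\KK(v|gu)\KK(v|gu')\,\big|\,Z,Y^0\big]\le
n^{O(1)}e^{n\kappa(u,u')}\,q_{c(u)}(v|Y^0)\,q_{c(u')}(v|Y^0).
\end{equation}
Put $F=\ln(\PP(P|Z,g)/\bar q(P|Y^0))$. Given $(Z,g)$, the triple $(S,S',P)$
takes the value $(u,u',v)$ with probability
$\PP(u|Z)\PP(u'|Z)\KK(v|gu)\KK(v|gu')/\PP(v|Z,g)$. Hence
\[
\E\,e^{F-n\kappa}=\E\sum_{u,u'}\PP(u|Z)\PP(u'|Z)\,e^{-n\kappa(u,u')}
\sum_v\frac{\KK(v|gu)\KK(v|gu')}{\bar q(v|Y^0)}\le n^{O(1)},
\]
by \eqref{eq:type} and $q_{c(u')}\le n^{O(1)}\bar q$. So $F\preceq n\kappa$.
Also $F\preceq\imath(P;Z,g)\preceq L$, by $\PP(v)\le n^{O(1)}\bar q(v|Y^0)$ and
Lemma~\ref{lem:leak}. Thus $F\preceq\min(L,n\kappa)\le\sqrt{Ln\kappa}$.
Finally $\varepsilon_j\le\E F$, because the difference is a relative entropy.

{\em Step 2: bounding $\kappa$.}
For a class $A$, let $\alpha_A=|A|/n$. Let $\Pi_A$ be the orthogonal projection
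onto the vectors that are supported on $A$ and have sum zero. Put
$\Theta_A=\langle\Pi_AS,\Pi_AS'\rangle/n$. Then $\Theta_A/\alpha_A$ is the
empirical covariance of $S$ and $S'$ on $A$.

Given $(W,Z)$, the bits of $S$ are independent with means $\pm(1-2\gamma)$, and
all classes have linear size. So with probability $1-o(1)$, the empirical
variance of $S$ is at least $\gamma$ on every class. The same holds for $S'$,
since $(S',Z)$ is distributed as $(S,Z)$. The information between two bits is
at most their $\chi^2$-information, which is their squared correlation. So with
probability $1-o(1)$,
\[
\gamma\sqrt\kappa\le\Big(\sum_A\Theta_A^2/\alpha_A\Big)^{1/2}.
\]
Let $\m'$ and $\Sigma$ be the mean and the covariance matrix of $S$ given $Z'$.
With $\|\cdot\|_{\rm F}$ the Frobenius norm,
\[
n\sqrt{\E[\Theta_A^2|Z']}
=\|\Pi_A(\Sigma+\m'\m'^{\top})\Pi_A\|_{\rm F}
\le\|\Sigma\|_{\rm F}+2\|\Pi_A\m\|^2+2\sum_{a\in A}(\m'_a-\m_a)^2 .
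\]
Comparing $\m$ with the midpoint of an interval gives
$\|\Pi_A\m\|^2\le\alpha_AnQ^{-2}$. The exception is the class that received the
merged groups, for which we add $4Q^{-5/2}n$. That class has $\alpha_A\ge1/Q$,
and every class has $\alpha_A\ge Q^{-7/2}$. Since $\kappa\le\ln2$ always,
Jensen's inequality and the triangle inequality give
\begin{equation}\label{eq:kappa}
\gamma\,\E\sqrt\kappa\le10Q^{-2}+2Q^{7/4}\,\frac{\E\|\m'-\m\|^2}n
+O\Big(\frac{\E\|\Sigma\|_{\rm F}}n\Big)+o(1).
\end{equation}

The pins make the third term $o(1)$. Indeed, given $g$, they reveal bits of $S$
at independent uniform positions. Let $a,a'$ be two more such positions, and
let $H_t$ be the value of $H(S_a|Z',a)$ when there are $t$ pins. Then
$I(S_a;S_{a'}|Z',a,a')$ is the average of $H_t-H_{t+1}$ over $t$, which is at
most $\ln2/\sqrt n$. Pinsker's inequality gives
$\E\|\Sigma\|_{\rm F}^2/n^2\le2\ln2/\sqrt n$.

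{\em Step 3: summing over $j$.} Again by Pinsker's inequality,
\[
\tfrac12\E(\m'_a-\m_a)^2\le I(S_a;g,P|Z)\le I(W_a;g,O|Z)+I(E_a;g,P,Z,W).
\]
For each $a$, the first term on the right sums over $j$ to
$I(W_a;Z_k)\le\ln2$. The bits of $E$ are independent of each other and of
$(g,Z,W)$. So for each $j$, the second term sums over $a$ to at most
\[
I(E;P|g,Z,W)\le I(P;X)\le L+o(n).
\]
Thus $\sum_j\E\|\m'-\m\|^2\le2n\ln2+2kL+o(n)\le6n$. By Step 1 and
\eqref{eq:kappa},
\[
\sum_j\varepsilon_j\le
\frac n\gamma\sqrt{\frac2k}\,\big(10kQ^{-2}+12Q^{7/4}\big)+o(n).
\]
Both terms in the parentheses are at most an absolute constant times
$k^{7/15}$.
\end{proof}

\subsection{Predicting the key}
The next lemma shows that a good estimate of $W$ yields the key, in addition to
what $Y^0$ says about the helper. The estimate needs to be good only on average
over several observation times.

\begin{lemma}\label{lem:key}
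Fix $j$ and times $0=r_0<\dots<r_K$ that do not depend on $n$. Let
$\m^i\in[-1,1]^n$ be a function of $(Z,\cV_{r_i})$, with $\m^0=0$. Let
$(\lambda_0,\dots,\lambda_K)$ be a probability vector that is a function of
$(W,Z,V)$. Suppose that, with probability $1-o(1)$,
\begin{equation}\label{eq:est}
\sum_i\lambda_i\|W-\m^i\|^2\le(D-16\gamma)n .
\end{equation}
Then $\imath_i=\imath(O;Z,g,\cV_{r_i})$ satisfies
$\ \E\sum_i\lambda_i\imath_i\ge I(P;Y^0)+\Lambda-o(n)$.
\end{lemma}

\begin{proof}
Round each $\m^i_a$ towards zero to a multiple $\tilde\m^i_a$ of $\gamma$. This
changes a squared distance by at most $4\gamma n$. With probability $1-o(1)$,
$S$ differs from $W$ in at most $2\gamma n$ positions, each of which changes it
by at most $4$. So with probability $1-o(1)$,
\begin{equation}\label{eq:est2}
\sum_i\lambda_i\|S-\tilde\m^i\|^2\le(D-4\gamma)n\le(1-\theta'^2)n,
\qquad\text{where }\theta'=1-2(\tau-\gamma).
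\end{equation}
Let $y^i_a=(y^0_a,\tilde\m^1_a,\dots,\tilde\m^i_a)$ and $Y^i=g[y^i]$. Then $Y^i$
is a function of $(Z,g,\cV_{r_i})$, and it determines $Y^{i-1}$. Let $t$ be the
empirical distribution, or type, of the pairs $(S_a,y^K_a)$. It has $n^{O(1)}$
possible values.

Condition on $(W,S,Z,V)$. This fixes $t$ and the weights. The input $X$ is
still uniform, and $(X,O)$ is independent of $\pi$. With $e_a=S_{\pi(a)}$ we
have
\[
Y^i_a=(X_ae_a,\ y^i_{\pi(a)}),
\]
where $(e_a,y^K_{\pi(a)})_a$ is a uniform sequence of type $t$. So the
conditional law $\PP_t$ of $(O,Y^0,\dots,Y^K)$ depends only on $t$, and the law
of $O$ does not depend on $t$. Write $I_t$ for information under $\PP_t$.
Applying \eqref{eq:guess} to the distributions $\PP_t(O|Y^i)$ gives
\[
\E\sum_i\lambda_i\imath_i\ge\E\sum_i\lambda_iI_t(O;Y^i)-o(n).
\]
Since $t$ is independent of $P$, we have
$\E I_t(P;Y^0)=I(P;Y^0|t)\ge I(P;Y^0)$. All these informations are $O(n)$. It
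therefore suffices to show that, uniformly whenever \eqref{eq:est2} holds,
\begin{equation}\label{eq:goal}
\sum_i\lambda_iI_t(O;Y^i)\ge I_t(P;Y^0)+\Lambda-o(n).
\end{equation}

A uniform sequence of type $t$ can be coupled with $n$ independent samples from
$t$ so that they differ in $O(\sqrt n)$ positions on average. This changes each
information in \eqref{eq:goal} by $O(\sqrt n\log n)$. So assume that the samples
are independent. Choose independent levels $i_1,\dots,i_n$ with distribution
$\lambda$, and let $\bar Y_a=(Y_a^{i_a},i_a)$. We claim that
\begin{equation}\label{eq:mix}
\sum_i\lambda_iI(O;Y^i)\ge I(O;\bar Y).
\end{equation}
The positions are now independent, so
$H(\bar Y|i_1,\dots,i_n)=\sum_i\lambda_iH(Y^i)$. The set $A_i=\{a:i_a\ge i\}$
contains each position with probability $\lambda_i+\dots+\lambda_K$. Let
$Y^{-1}$ be empty. By the chain rule and Shearer's inequality,
\begin{align*}
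H(\bar Y|O,i_1,\dots,i_n)&\ge\sum_iH(Y^i_{A_i}\mid Y^{i-1},O,A_i)\\
&\ge\sum_i(\lambda_i+\dots+\lambda_K)\,H(Y^i|Y^{i-1},O)
=\sum_i\lambda_iH(Y^i|O).
\end{align*}
Subtracting proves \eqref{eq:mix}.

Each $\bar Y_a$ consists of $X_ae_a$ and a label. By \eqref{eq:est2}, the label
gives an estimate of $e_a$ with mean square error at most $1-\theta'^2$. The
conditional mean of $e_a$ does at least as well, so Lemma~\ref{lem:noisy}
applies. With \eqref{eq:cor} it gives $H(R|P,\bar Y)=o(n)$. Since $\bar Y$
determines $Y^0$, \eqref{eq:sec2} now gives
\[
I(O;\bar Y)=I(P;\bar Y)+I(R;\bar Y|P)\ge I(P;Y^0)+\Lambda-o(n).
\]
Together with \eqref{eq:mix}, this proves \eqref{eq:goal}.
\end{proof}

\subsection{The potential}
Put $D_1=D-26\gamma>0$, $\beta=\sqrt k$ and $r_i=i\gamma/\beta$. Let $K$ be the
least integer with $r_K\ge4/D_1$. We take $k$ so large that
$e^{-\beta}\le\gamma^2/2$. For $0\le j\le k$, define
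\[
\varphi_j(i)=\ln\frac{\PP(W|Z_j,\cV_{r_i})}{\PP(W|Z_j)}-\frac{nD_1r_i}2,
\qquad
\Phi_j=\frac n\beta\ln\sum_{i=0}^Ke^{\beta\varphi_j(i)/n}.
\]
Since $\varphi_k(0)=0$, we have $\Phi_k\ge0$. Each $\varphi_0(i)$ is a sum of
$n$ i.i.d.\ terms with mean $J_p(r_i)-D_1r_i/2$. Hence
\begin{equation}\label{eq:start}
\E\Phi_0\le n\max_{r\ge0}\big[J_p(r)-D_1r/2\big]+\frac n\beta\ln(K+1)+o(n).
\end{equation}

Fix $j\ge1$, and let $\lambda_i$ be proportional to
$e^{\beta\varphi_{j-1}(i)/n}$. We check the hypothesis of Lemma~\ref{lem:key}.
Let $\m(r)=\E[W|Z,\cV_r]$. The posterior probability of $w$ is proportional to
$\PP(w|Z)e^{\langle w,V_r\rangle}$, and It\^o's formula gives the identity
\cite{VW}
\[
\ln\frac{\PP(W|Z,\cV_r)}{\PP(W|Z)}
=\frac12\int_0^r\|W-\m(s)\|^2ds+\int_0^r\langle W-\m(s),d\mathbf B_s\rangle .
\]
The last integral has mean zero and variance at most $4nr$.

For $i\ge1$, let $\m^i$ and $d_i$ be the averages of $\m(s)$ and of
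$\|W-\m(s)\|^2/n$ over $s\in[r_{i-1},r_i]$. Put $\m^0=0$ and $d_0=1$. By
convexity, $\|W-\m^i\|^2\le nd_i$. With probability $1-o(1)$, for all $i\ge1$,
\[
x_i:=\ln(\lambda_i/\lambda_{i-1})=\tfrac\gamma2(d_i-D_1)+o(1),
\qquad\text{and so}\qquad|x_i|\le2\gamma .
\]
Since $x\le1-e^{-x}+x^2$ for $|x|\le1$,
\[
\sum_{i\ge1}\lambda_ix_i\le\sum_{i\ge1}(\lambda_i-\lambda_{i-1})+4\gamma^2
=\lambda_K-\lambda_0+4\gamma^2 .
\]
With probability $1-o(1)$ we also have $\PP(W|Z)\ge e^{-n}$. Then
$\varphi_{j-1}(K)\le-n$, and so $\lambda_K\le e^{-\beta}\le\gamma^2/2$.
Therefore
\[
\sum_{i\ge0}\lambda_i(d_i-D_1)
\le\lambda_0+\tfrac2\gamma(\lambda_K-\lambda_0)+8\gamma+o(1)\le10\gamma,
\]
which gives \eqref{eq:est}.

By Bayes' rule,
$\PP(W|Z_j,\cV_r)=\PP(W|Z,\cV_r)\,\PP(O|W,g)/\PP(O|Z,g,\cV_r)$. It follows that
$\varphi_j(i)=\varphi_{j-1}(i)-\imath_i+\imath_0$. Hoeffding's lemma now gives
\[
\Phi_j-\Phi_{j-1}
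=\frac n\beta\ln\sum_i\lambda_ie^{\beta(\imath_0-\imath_i)/n}
\le\imath_0-\sum_i\lambda_i\imath_i
+\frac\beta{8n}\big(\max_i\imath_i-\min_i\imath_i\big)^2 .
\]
Take expectations, and bound the three terms by \eqref{eq:sec2},
Lemma~\ref{lem:key} and Lemma~\ref{lem:leak}, in this order. We obtain
\[
\E\Phi_j-\E\Phi_{j-1}\le-\Lambda+\varepsilon_j+\frac{\beta L^2}{8n}+o(n).
\]
Sum over $j$, and use $\Phi_k\ge0$, \eqref{eq:start} and
Lemma~\ref{lem:helper}. Dividing by $n$ and letting $n\to\infty$ gives
\[
\rho\le\max_{r\ge0}\big[J_p(r)-D_1r/2\big]
+\frac{\ln(K+1)}{\sqrt k}+\frac{c_2}{\gamma k^{1/30}}+\frac1{2\sqrt k}.
\]
Since $K\le4\sqrt k/(\gamma D_1)+1$, the last three terms vanish as
$k\to\infty$. The maximum is a finite convex function of $D_1>0$, so it is
continuous. Letting $\gamma\to0$ gives $\rho\le C(p,\tau)$. \hfill$\square$

\section{Proofs of the Basic Results}\label{app:basic}

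\noindent{\bf Proof of Lemma~\ref{lem:noisy}.}
Replace $X'_a$ by $Y_a$, one position at a time. Let $F$ consist of $P$ and the
current observations at the other positions. Put $u=\E[X_a|R,F]$,
$u_0=\E[X_a|F]$ and $\mu=\E[e_a|y_a]$. Then $\mu$ is independent of $(u,u_0)$,
and
\[
I(R;Y_a|F)=\E[\psi(u\mu)-\psi(u_0\mu)],\qquad
I(R;X'_a|F)=\E[\psi(u\theta')-\psi(u_0\theta')].
\]
On $(-1,1)$, the function $x\mapsto\E\psi(x\mu)-\psi(x\theta')$ has second
derivative
\[
\E\frac{\mu^2}{1-x^2\mu^2}-\frac{\theta'^2}{1-x^2\theta'^2}.
\]
This is nonnegative, because $s\mapsto s/(1-x^2s)$ is convex and increasing on
$[0,1]$. Since $\E[u|F]=u_0$, Jensen's inequality gives
$I(R;Y_a|F)\ge I(R;X'_a|F)$. So no replacement increases the conditional
entropy of $R$. \hfill$\square$

\medskip\noindent{\bf Proof of Corollary~\ref{cor:gap}.}
Let $v=4p(1-p)$, so that $x=D/v<1$. By Lemma~\ref{lem:gauss}(iii), the function
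$J_p(r)-rD/2$ is positive for small $r>0$. By the same lemma, its maximum is at
most
\[
\max_{r\ge0}\tfrac12[\ln(1+vr)-rD]=\tfrac12(x-1-\ln x).
\]
As $x\to1$, this bound and the value at $r=(1-x)/v$ are both asymptotic to
$(1-x)^2/4$. In the same limit, $h(p)-h(\tau)=\Theta(1-x)$.

For the strict inequality, write the sign $X$ in \eqref{eq:C} as $X_0e$, where
$X_0$ and $e$ are independent signs and $\Pr[e=-1]=\tau$. For every $r>0$,
\[
J_p(r)\le I(X;X_0)+I(X;\sqrt rX+G\mid X_0)
=h(p)-h(\tau)+J_\tau(r)<h(p)-h(\tau)+rD/2 .
\]
The maximum in \eqref{eq:C} is attained at some $r>0$, so
$C(p,\tau)<h(p)-h(\tau)$. \hfill$\square$

\medskip\noindent{\bf Proof of Corollary~\ref{cor:struct}.}
For a source in $\mathcal B_p$ with flip probability $p'\ge p$, the guessing
probability is $\E(1-p')^{|A\setminus A'|}\le2^{-\alpha}$. So the class contains
$\mathcal B_p$, and Theorem~\ref{thm:conv} applies. For any source, guessing
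the unseen bits at random succeeds with probability $\E\,2^{-|A\setminus A'|}$.
Hence this quantity is at most $2^{-\alpha}$ whenever the class is nonempty.
\hfill$\square$

\end{document}
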